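# A randomized quasi-Newton method with the optimal global rate at first-order cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized quasi-Newton method for nonconvex objectives on $\mathbb R^N$ with Lipschitz gradient and Hessian. It finds an $\varepsilon$-stationary point in an expected $O(\varepsilon^{-3/2})$ iterations, which is optimal, using a constant number of gradient evaluations per iteration. It also reads a few Hessian submatrices, whose side length adapts to the effective rank $d$ of the Hessian. For polynomially conditioned problems with $d\le N^{1/2-a}$, where $a>0$ is fixed, these submatrices contain asymptotically fewer entries than one column. The randomized low-rank quasi-Newton method of Duan and Lyu has an $O(\varepsilon^{-2})$ guarantee and reads whole columns, and methods using gradients alone provably lose a factor $d^{1/3}$. We also obtain a trade-off between gradients and Hessian entries that holds in every dimension, and a faster local linear rate.

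## 1. Introduction

We seek a point with $\|\nabla f(\theta)\|\le\varepsilon$, where $f:\mathbb R^N\to\mathbb R$ is smooth, bounded below, and possibly nonconvex. Gradient descent needs $O(\varepsilon^{-2})$ iterations of cost $O(N)$. Cubic regularization [17] needs only $O(\varepsilon^{-3/2})$ iterations, but each uses all $N^2$ Hessian entries.

Duan and Lyu [10] proposed an intermediate method, Randomized Low-rank Quasi-Newton (RLQN). It preconditions the gradient using the diagonal and $k$ sampled columns of the Hessian, at arithmetic cost $O(k^2N)$. Their global theorem gives the rate $O(n^{-1/2})$ of gradient descent, even when the Hessian has low rank. We show that approximately low rank suffices for the second-order rate $O(n^{-2/3})$ at iteration cost $O(N)$.

**Submatrix-Sampled Quasi-Newton.** We also sample Hessian columns, but we do not read them. Multiplying by the matrix of sampled columns is a single Hessian–vector product, however many columns there are. To precondition that matrix, we need only a sample of its rows. With $H=\nabla^2f(\theta_n)$ and $\lambda$ of order $\sqrt\varepsilon$, the method is

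$$
\textbf{(SSQN)}\quad
\begin{cases}
B\approx (H^2+\lambda^2I)^{-1} & (\triangleright\ \textit{Built from small submatrices})\\
x\leftarrow B\nabla f(\theta_n) & (\triangleright\ \textit{Preconditioned gradient})\\
\theta_{n+1}\in\theta_n+\operatorname{span}\{x,Hx\} & (\triangleright\ \textit{Trust-region step in a plane}).
\end{cases}
$$

Squaring $H$ lets the sampling handle indefinite Hessians. We prove that this plane contains either a step to an $\varepsilon$-stationary point or a step that lowers $f$ by order $\varepsilon^{3/2}$.

**Notation.** Let $L$ and $L_H$ be the Lipschitz constants of $\nabla f$ and $\nabla^2f$. Put

$$\Delta=f(\theta_0)-\inf f,\qquad \lambda=\sqrt{L_H\varepsilon},\qquad \Gamma=\Delta\sqrt{L_H}\,\varepsilon^{-3/2}.$$

For a matrix $A$ with singular values $\varsigma_1\ge\varsigma_2\ge\cdots$, define

$$K_s(A)=A^TA+s^2I,\qquad d_s(A)=\sum_i\frac{\varsigma_i^2}{\varsigma_i^2+s^2}\le\operatorname{rank}A.$$

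We call $d_s(A)$ the *effective rank* at level $s$. A symmetric matrix $B$ is a *$\delta$-inverse* of $K\succ0$ if $\|I-K^{1/2}BK^{1/2}\|\le\delta$.

A *gradient call* returns a gradient or a Hessian–vector product. As in the accounting of [10], $N$ Hessian entries cost as much as one gradient. Arithmetic is exact, and a two-dimensional trust-region problem counts as $O(1)$ operations. The letter $C$ denotes absolute constants. The symbol $\tilde O$ hides polylogarithmic factors in $N$ and the condition ratios.

**Related works and Contribution.** Table 1 compares the global guarantees.

| Method | Hessian structure | Gradient calls | Other Hessian information |
|---|---|---|---|
| RLQN [10] | any | $O(\Delta L\varepsilon^{-2})$ | $O(kN)$ entries per iteration |
| Cubic Newton [17] | any | $O(\Gamma)$ | $N^2$ entries per iteration |
| Restarted acceleration [15] | any | $O(\Gamma\sqrt{L/\lambda})$ | none |
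| NALEN [3], see also [1] | any | $O(N+\Gamma N^{1/3})$ | none |
| Spectral preconditioning [9] | rank $r$ | $O(\Gamma)$ | $r$ eigenpairs per iteration |
| Subspace search [16] | nuclear norm $\le T$ | $\tilde O(\Gamma(T/\lambda)^{1/3})$ | none |
| First-order lower bound [22] | rank $r$, $C\log\Gamma\le r\le\Gamma^{3/2}$ | $\Omega(\Gamma r^{1/3})$ | none |
| **SSQN** (Thm. 1) | effective rank $d$ | $O_\eta(\Gamma)$ | $O_\eta(d^2\kappa^\eta)$ entries per iteration |

Table 1: Complexity of finding an $\varepsilon$-stationary point, for $\Gamma,d\ge1$. Here $\kappa=100N(1+L/\lambda)$ and $\eta>0$ is any fixed number. The method of [16] also guarantees second-order stationarity, which we do not consider.

The sequel [11] to [10] treats convex objectives and keeps the $O(k^2N)$ cost. Adaptive Newton sketches [14] exploit effective dimension, but require convexity and a square-root factor of the Hessian.

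Our linear algebra assembles known tools:

- ridge leverage score sampling [6] along decreasing regularization levels [13];
- estimation of the scores by random projections [20], including with constantly many vectors [5];
- two-level preconditioning as in FALKON [19] and, closest to our construction, Dereziński, Musco and Yang [7].

Sampling both rows and columns for ridge regression also appears in [4], given a precomputed data structure. We run these tools using only products and small submatrices of an indefinite Hessian. On the optimization side, two-dimensional trust-region steps go back to [2], and our lazy variant uses ideas from [1, 3, 8, 18].

Our contributions are the following.

- *The optimal global rate $O(n^{-2/3})$*, with $O(1)$ gradients per iteration and no prior knowledge of the rank (Thm. 1).
- *A trade-off between gradients and Hessian entries* (Thm. 2). For bounded nuclear norm, it lowers the oracle cost $\tilde O(\varepsilon^{-5/3})$ of [16] in every dimension, and to $\tilde O(\varepsilon^{-3/2})$ in high dimension (Cor. 3).
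- *A faster local linear rate* under the local assumption of [10] (Thm. 4).

## 2. Statement of the algorithm

Algorithm 3 in Appendix A takes a Hessian $H$, a level $\sigma$, and a depth $\nu$. It returns implicit approximations $B_j$ of $(H^2+\sigma_j^2I)^{-1}$ for levels $\sigma_0>\dots>\sigma_\nu=\sigma$. The operator $\operatorname{Ref}$, defined in (1), improves an approximate inverse.

**Algorithm 1** Submatrix-Sampled Quasi-Newton (SSQN)

Input: $\theta_0,\varepsilon,L,L_H,\nu$. Set $R=\lambda/(4L_H)$. For $n=0,1,\dots$:

1. Let $g=\nabla f(\theta_n)$ and $H=\nabla^2f(\theta_n)$. (▷ *$H$ is accessed through oracles*)
2. Obtain $B_\nu$ from Algorithm 3 at level $\lambda$. Set $x=\operatorname{Ref}(B_\nu,K_\lambda(H))g$, $u=Hx$, and $V=\operatorname{span}\{x,u\}$.
3. If $\|\nabla f(\theta_n-u)\|\le\varepsilon$, output $\theta_n-u$.
4. Minimize $Q(p)=\langle g,p\rangle+\frac12\langle p,Hp\rangle$ over $p\in V$ with $\|p\|\le R$.
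5. If $Q(p)\le-\lambda R^2/8$, *accept* and set $\theta_{n+1}=\theta_n+p$. Otherwise *reject* and set $\theta_{n+1}=\theta_n$.

*Lazy SSQN* has a further parameter $\sigma\ge\lambda$. It runs Algorithm 3 at level $\sigma$ and reuses the output for $\lceil\sigma/\lambda\rceil$ steps. Only line 2 changes; see Appendix A.

## 3. Main results

**A1 (Smoothness)** *The function $f\in C^2(\mathbb R^N)$ is bounded below. Its gradient is $L$-Lipschitz, and its Hessian is $L_H$-Lipschitz in operator norm.*

**Theorem 1 (Optimal global rate)** *Suppose A1 holds. Fix $\eta\in(0,1]$, and set*

$$\kappa=100N(1+L/\lambda),\qquad \nu=\min\{\lceil30/\eta\rceil,\lfloor\log_2\kappa\rfloor\}.$$

*Algorithm 1 almost surely outputs a point with $\|\nabla f\|\le\varepsilon$, and its expected number of iterations is at most*

$$200\left(1+\Delta\sqrt{L_H}\,\varepsilon^{-3/2}\right).$$

*Each iteration makes $O(\eta^{-3})$ gradient calls. Let $d=1+d_\lambda(\nabla^2f(\theta_n))$. In expectation given the past, iteration $n$ uses*

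$$O_\eta(d^2\kappa^\eta)\ \text{ Hessian entries}\qquad\text{and}\qquad O_\eta(N+d^3\kappa^\eta)\ \text{ arithmetic operations}.$$

*The same holds, with $300$ in place of $200$, if all Hessian–vector products are replaced by sufficiently fine gradient differences.*

Suppose $L/\lambda\le N^b$, and take $\eta=a/(1+b)$ for fixed $a,b>0$. If $d\le N^{1/2-a}$, an iteration reads $O(N^{1-a})$ entries. If $d\le N^{1/3-a}$, its entire cost is $O(N)$. The iteration count cannot be improved even with full Hessians (Appendix B).

For larger effective ranks it pays to work at a coarser level.

**Theorem 2 (Trading gradients for Hessian entries)** *Suppose A1 holds and $\sigma\ge\lambda$. Let*

$$\bar d=1+\sup\{d_\sigma(\nabla^2f(\theta)):f(\theta)\le f(\theta_0)\}.$$

*Lazy SSQN almost surely outputs a point with $\|\nabla f\|\le\varepsilon$. In expectation, the whole run uses*

$$\tilde O\big((1+\Gamma)\sqrt{\sigma/\lambda}\big)\ \text{ gradient calls}\qquad\text{and}\qquad\tilde O\big(\bar d^{\,2}(1+\Gamma\lambda/\sigma)\big)\ \text{ Hessian entries}.$$

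The next assumption is a global, indefinite version of the low-rank condition in [10].

**A2 (Approximately low rank)** *There are $r,T\ge0$ such that $\sum_{i>r}\varsigma_i(\nabla^2f(\theta))\le T$ whenever $f(\theta)\le f(\theta_0)$.*

**Corollary 3 (Total oracle cost)** *Suppose A1 and A2 hold. Charge $1$ per gradient call and $1/N$ per Hessian entry. Put*

$$\omega=1+\min\left\{N^{1/3},\ \Big(\frac{r^2}{N}\Big)^{1/3}+\Big(\frac{T^2}{NL_H\varepsilon}\Big)^{1/7}\right\}.$$

*Lazy SSQN with $\sigma=\omega^2\lambda$ has expected cost $\tilde O(\Gamma\omega+\omega^3)$. In particular, the cost is $\tilde O(1+\Gamma)$ when $N\ge r^2+T^2/(L_H\varepsilon)$.*

For Hessians of rank $r$, this replaces the factor $r^{1/3}$ that first-order methods must pay by $1+(r^2/N)^{1/3}$. Also, $\min\{N^{1/3},(X^2/N)^{1/7}\}\le X^{1/5}$ for all $X>0$. Hence, with the other constants fixed, the cost is at most $\tilde O(\varepsilon^{-8/5})$ in every dimension.

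Our local result uses the assumption of [10, Thm. 2].

**A3 (Local structure)** *On a ball $U$ centered at a local minimizer $\theta_*$, we have $\nabla^2f\succeq\mu I$ and $\sum_{i>r}\varsigma_i(\nabla^2f)\le\rho\|\nabla^2f\|$, where $\mu>0$, $\rho\in(0,1)$ and $r\ge1$.*

**Theorem 4 (Local linear convergence)** *Suppose A1 and A3 hold, and let $k\ge r$. Let $\theta_0\in U$ satisfy $\|\theta_0-\theta_*\|\le\mu^{3/2}/(8L_H\sqrt L)$. With probability at least $1-(100N)^{-4}$, we can construct an operator $B$ such that the iteration $\theta_{n+1}=\theta_n-B\nabla f(\theta_n)$ satisfies*

$$\|\theta_n-\theta_*\|\le2^{-n}\sqrt{L/\mu}\,\|\theta_0-\theta_*\|\qquad\text{for all }n.$$

*The construction uses $\tilde O(1)$ gradient calls, $\tilde O(k^2)$ entries, and $\tilde O(N+k^3)$ operations. Each iteration uses $\tilde O\big(1+\sqrt{\rho L/(k\mu)}\big)$ gradient calls, with $\tilde O(N+k^2)$ operations per call.*

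For comparison, [10, Thm. 2] halves the expected error in $O(1+\rho L/\mu)$ iterations, each of cost $O(k^2N)$. The square-root rate is familiar from Nyström preconditioning [12]. Here it is obtained from $\tilde O(k^2)$ entries instead of $k$ columns or products.

# Supplementary Material

## Appendix A. Details of the algorithms

Given a level $\sigma>0$, put $\kappa=100N(1+L/\sigma)$. For an integer $1\le\nu\le\log_2\kappa$, let

$$q=\kappa^{1/\nu}\ge2,\qquad\sigma_j=\sigma q^{\nu-j}\quad(0\le j\le\nu).$$

Define

$$\operatorname{Ref}(B,K)=\sum_{i=0}^{3\nu-1}(I-BK)^iB.\tag{1}$$

This operator is applied by $3\nu$ Richardson steps, each using one product with $B$ and one with $K$.

**Algorithm 2** $\operatorname{Sample}(A,B,s)$

1. For $l=1,\dots,8\nu$, compute $z_l=AB(A^T\xi_l+qs\,\zeta_l)$, where $\xi_l,\zeta_l$ are independent standard Gaussian vectors.
2. For each row index $i$ of $A$, set $Z_i=\sum_lz_{l,i}^2$ and $p_i=\min\{1,\ N^{-1}+1600q^6(\ln\kappa)Z_i\}$.
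3. Keep each $i$ independently with probability $p_i$. Output the matrix $S$ whose rows are $e_i^T/\sqrt{p_i}$ for the kept indices.

**Algorithm 3** Implicit inverses of $K_{\sigma_j}(H)$

Set $B_0=\sigma_0^{-2}I$. For $j=1,\dots,\nu$, with $s=\sigma_j$:

1. Let $S=\operatorname{Sample}(H,B_{j-1},s)$ and $F=HS^T$. (▷ *Only $S$ is stored*)
2. Set $D=(\kappa s)^{-2}I$. For $i=1,\dots,\nu$, with $s_i=sq^{\nu-i}$:
   - let $S'=\operatorname{Sample}(F,D,s_i)$;
   - read the rescaled submatrix $W=S'HS^T$ and set $D=K_{s_i}(W)^{-1}$.
3. Define $B_j=s^{-2}\big(I-F\operatorname{Ref}(D,K_s(F))F^T\big)$. (▷ *Only $S$ and $D$ are stored*)

A product with $F$ or $F^T$ takes one Hessian–vector product. A product with $B_j$ therefore takes $O(\nu)$ of them, and does not involve $B_{j-1}$.

**Lazy SSQN.** A *build* runs Algorithm 3 at the current iterate, with level $\sigma$ and $\nu=\lfloor\log_2\kappa\rfloor$, and defines

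$$M=\sum_{j=0}^\nu\sigma_jB_j.\tag{2}$$

We build at the start, after every rejection, and whenever $\lceil\sigma/\lambda\rceil$ steps have been accepted since the last build. Let $m=\lceil C\sqrt{\sigma/\lambda}\,\ln(2+(L+\sigma)/\lambda)\rceil$, with $C$ large. Line 2 of Algorithm 1 is replaced by

$$A=H+\lambda I,\qquad V_j=\operatorname{span}\{(MA)^iMg:0\le i<j\},\qquad V=V_{m+2}.$$

If $A$ is positive definite on $V_m$, let $u\in V_m$ satisfy $g-Au\perp V_m$. Otherwise let $u=0$.

## Appendix B. Discussion of the assumptions and of optimality

**(A1)** For simplicity we impose smoothness on all of $\mathbb R^N$, whereas [10] imposes it on a convex set containing the initial sublevel set. Theorems 1 and 2 use it only within distance $R$ of that sublevel set.

**(A2)** Consider $f(\theta)=\frac1n\sum_{i=1}^n\phi_i(a_i^T\theta)$ with $\|a_i\|\le1$ and $|\phi_i''|\le T$. Then A2 holds with $r=0$, without convexity. For dense data a gradient costs $O(nN)$, and each Hessian entry at the same point then costs $O(n)$. This agrees with our cost ratio.

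**Optimality.** Wu et al. [22, Thm. 3.1] prove the following, for absolute constants $a,c,C>0$ and large $\Gamma$. Let $r\ge C\log(2+\Gamma)$ and $1\le h\le a\Gamma-1$. Consider functions of $r$ variables with $L_H$-Lipschitz Hessian and initial gap at most $\Delta$. A randomized algorithm that queries at most $h$ full Hessians and succeeds with probability $2/3$ needs at least

$$c\min\{\Gamma r^{1/3},\ \Gamma^{3/2}/\sqrt{h+1}\}$$

value–gradient queries.

Viewed on $\mathbb R^N$, these functions have Hessian rank at most $r$. Taking $h=\lfloor a\Gamma\rfloor-1$ shows that $\Omega(\Gamma)$ queries are necessary even with full Hessians. Taking $h=1$ gives the lower bound in Table 1. Their class does not prescribe $L$, and the gradient count in Theorem 1 does not depend on $L$.

**Limitations.** When the effective rank is comparable to $N$, SSQN may read the whole Hessian. We do not prove that the quadratic dependence of the entry count on $d$ is necessary. We have not optimized the constants or tested the method numerically, and we do not address the superlinear result [10, Thm. 4].

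## Appendix C. Preliminary lemmas

We use two standard concentration bounds. The first is the matrix Bernstein inequality [21, Thm. 6.1.1]. Let $X_i$ be independent, centered, symmetric matrices of order at most $N$, with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).\tag{3}$$

Second, a sum $Y$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$. Hence

$$\mathbb P(Y\ge2\mathbb EY+8\ln\kappa)\le\kappa^{-8}.\tag{4}$$

Throughout this appendix, $\delta=1/(4q)\le1/8$.

**Lemma 5** *Let $K\succ0$.*

*(i) If $B$ is a $(1/q)$-inverse of $K$, then $\operatorname{Ref}(B,K)$ is a $\kappa^{-3}$-inverse of $K$.*

*(ii) If $(1-\delta)K\preceq K'\preceq(1+\delta)K$, then every $\delta$-inverse of $K'$ is a $(1/q)$-inverse of $K$.*

**Proof** For (i), put $E=I-K^{1/2}BK^{1/2}$. Then $K^{1/2}\operatorname{Ref}(B,K)K^{1/2}=I-E^{3\nu}$, and $\|E\|^{3\nu}\le\kappa^{-3}$. For (ii), a $\delta$-inverse of $K'$ lies between $\frac{1-\delta}{1+\delta}K^{-1}$ and $\frac{1+\delta}{1-\delta}K^{-1}$. Both factors are within $4\delta$ of $1$. ∎

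**Lemma 6 (One sampling step)** *Let $A$ have at most $N$ rows and at most $N$ columns, and let $B$ be a $\frac12$-inverse of $K_{qs}(A)$. With probability at least $1-\kappa^{-7}$, the matrix $S=\operatorname{Sample}(A,B,s)$ satisfies:*

*(a) $(1-\delta)K_s(A)\preceq K_s(SA)\preceq(1+\delta)K_s(A)$;*

*(b) $S$ has at most $Cq^6(\ln\kappa)^3(1+d_s(A))$ rows;*

*(c) $d_s(SA)\le C(d_s(A)+\ln\kappa)$.*

**Proof** Let $a_i^T$ be the rows of $A$. Put $y_i=K_s(A)^{-1/2}a_i$ and $\tau_i=\|y_i\|^2$. Then $\sum_iy_iy_i^T\preceq I$ and $\sum_i\tau_i=d_s(A)$.

The coordinate $z_{l,i}$ is a centered Gaussian with variance $v_i=a_i^TBK_{qs}(A)Ba_i$. We have

$$\tfrac14K_{qs}(A)^{-1}\preceq BK_{qs}(A)B\preceq\tfrac94K_{qs}(A)^{-1},\qquad K_s(A)\preceq K_{qs}(A)\preceq q^2K_s(A).$$

Therefore $\tau_i/(4q^2)\le v_i\le9\tau_i/4$.

A standard Gaussian has modulus below $1/q$ with probability at most $1/q$. Thus $\mathbb P(Z_i<v_i/q^2)\le q^{-8\nu}=\kappa^{-8}$. Also $\mathbb P(z_{l,i}^2>20v_i\ln\kappa)\le2\kappa^{-10}$, and there are at most $8\nu N\le\kappa^2$ pairs $(l,i)$. So, except with probability $(N+2)\kappa^{-8}$, every $i$ satisfies

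$$\min\{1,\beta\tau_i\}\le p_i\le N^{-1}+Cq^6(\ln\kappa)^3\tau_i,\qquad\text{where }\beta=400q^2\ln\kappa.$$

Condition on Gaussian vectors for which this holds. Let $\chi_i$ be the indicator that $i$ is kept, and put $X_i=(\chi_i/p_i-1)y_iy_i^T$. If $p_i=1$, then $X_i=0$. Otherwise $\|X_i\|\le1/\beta$ and $\mathbb EX_i^2\preceq y_iy_i^T/\beta$. Statement (a) says that $\|\sum_iX_i\|\le\delta$. By (3), it fails with probability at most $2Ne^{-\beta/(48q^2)}\le2N\kappa^{-8}$.

Statement (b) follows from (4) applied to $\sum_i\chi_i$. When (a) holds,

$$d_s(SA)=\sum_i\frac{\chi_i}{p_i}a_i^TK_s(SA)^{-1}a_i\le\frac87\sum_i\frac{\chi_i\tau_i}{p_i}.$$

The last sum has mean $d_s(A)$ and summands in $[0,1]$, so (4) gives (c). The total failure probability is at most $7N\kappa^{-8}\le\kappa^{-7}$. ∎

**Proposition 7 (Implicit inverses)** *Let $H$ be symmetric with $\|H\|\le L$, and put $\bar k=Cq^6(\ln\kappa)^4(1+d_\sigma(H))$. Algorithm 3 always makes $O(\nu^3)$ Hessian–vector products. With probability at least $1-\kappa^{-4}$ it succeeds, in the following sense:*

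*(i) $B_0$ is a $\frac12$-inverse of $K_{\sigma_0}(H)$, and $B_j$ is a $(1/q)$-inverse of $K_{\sigma_j}(H)$ for $j\ge1$;*

*(ii) it reads at most $\nu^2\bar k^2$ entries and performs $O(\nu^3N+\nu^2\bar k^3)$ operations;*

*(iii) a product with any $B_j$ takes $O(\nu(N+\bar k^2))$ operations.*

*The cost bounds also hold in expectation, up to constants.*

**Proof** The claim for $B_0$ follows from $L^2/\sigma_0^2\le\frac12$. We show by induction that, as long as no earlier call to Sample has failed, the next call meets the hypothesis of Lemma 6. There are $\nu+\nu^2\le\kappa^3$ calls, so the probability bound will follow.

Suppose $B_{j-1}$ satisfies (i), and let $s=\sigma_j$. Since $qs=\sigma_{j-1}$ and $1/q\le\frac12$, Lemma 6 applies in line 1. Note that $K_s(SH)=FF^T+s^2I$. By (a) and $s\ge\sigma$,

$$\|FF^T+s^2I\|\le\tfrac98(L^2+s^2)\le\kappa^2s^2/4.\tag{5}$$

By (b) and (c), $F$ has at most $\bar k$ columns and $d_s(F)\le C(d_\sigma(H)+\ln\kappa)$.

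By (5), the initial $D$ in line 2 is a $\frac12$-inverse of $K_{\kappa s}(F)$, and $\kappa s=qs_1$. Since $W=S'F$, Lemmas 6 and 5(ii) show inductively that after inner step $i$, the matrix $D$ is a $(1/q)$-inverse of $K_{s_i}(F)$. Because $d_{s_i}(F)\le d_s(F)$, each $S'$ has at most $\bar k$ rows.

By Lemma 5(i), the operator $\operatorname{Ref}(D,K_s(F))$ in line 3 is a $\kappa^{-3}$-inverse of $K_s(F)$. The Woodbury identity reads

$$(FF^T+s^2I)^{-1}=s^{-2}\big(I-FK_s(F)^{-1}F^T\big).$$

Since $\|FK_s(F)^{-1}F^T\|\le1$, we obtain

$$\|B_j-(FF^T+s^2I)^{-1}\|\le\kappa^{-3}s^{-2}.$$

By (5) and $1/(4\kappa)\le\delta$, the matrix $B_j$ is a $\delta$-inverse of $K_s(SH)$. Lemma 5(ii) now gives (i) for $B_j$.

For each $j$, line 1 uses $8\nu$ products with $B_{j-1}$, and line 2 uses $O(\nu^2)$ products with $F$ or $F^T$. This makes $O(\nu^3)$ Hessian–vector products in all, each accompanied by $O(N+\bar k^2)$ operations. There are $\nu^2$ submatrices, each processed in $O(\bar k^3)$ operations. Since $\nu\le\bar k$, this proves (ii) and (iii).

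On the failure event, the same counts hold with $N$ in place of $\bar k$. Since $N^3\kappa^{-4}\le1$, this event does not change the order of the expected costs. ∎

**Lemma 8** *Let $\nu=\lfloor\log_2\kappa\rfloor$ and $G=(H^2+\sigma^2I)^{1/2}$. If Algorithm 3 succeeds, the operator (2) satisfies $\frac1{16}G^{-1}\preceq M\preceq6G^{-1}$.*

**Proof** Here $2\le q<4$. Let $y$ be an eigenvalue of $H$, and put $a=\sqrt{y^2+\sigma^2}\in[\sigma,\sigma_0]$. Then

$$\sum_j\frac{\sigma_j}{y^2+\sigma_j^2}\le\sum_{\sigma_j\le a}\frac{\sigma_j}{a^2}+\sum_{\sigma_j>a}\frac1{\sigma_j}\le\frac4a.$$

Some $\sigma_j$ lies in $[a,4a)$, and its term is at least $1/(8a)$. Finally, each $B_j$ lies between $\frac12$ and $\frac32$ times $K_{\sigma_j}(H)^{-1}$. ∎

## Appendix D. Global convergence analysis

Fix an iterate $\theta$, and let $g,H,Q$ be as in Algorithm 1. Recall that $L_HR=\lambda/4$ and $\lambda R=\varepsilon/4$. For $\|p\|,\|u\|\le R$, Taylor's theorem gives

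$$f(\theta+p)\le f(\theta)+Q(p)+\frac{\lambda R^2}{24},\qquad\|\nabla f(\theta-u)\|\le\|g-Hu\|+\frac{\lambda R}8.\tag{6}$$

An accepted step therefore lowers $f$ by at least $\lambda R^2/12=\varepsilon^{3/2}/(192\sqrt{L_H})$. In both variants, whatever the random outcomes, the iterates stay in the initial sublevel set and

$$\text{at most }192\,\Gamma\text{ steps are accepted.}\tag{7}$$

Choosing the sign in $p=\pm Re$ so that $\langle g,p\rangle\le0$ also shows that

$$e\in V,\quad\|e\|=1,\quad\langle e,He\rangle\le-\lambda/3\quad\Longrightarrow\quad\min_{p\in V,\ \|p\|\le R}Q(p)\le-\lambda R^2/6.\tag{8}$$

The next lemma is the reason that one positive definite system suffices for a nonconvex step.

**Lemma 9 (Progress in a plane)** *Let $u,v\in\mathbb R^N$, $V=\operatorname{span}\{u,v\}$, and $\ell^2=\|u\|^2+\|v\|^2$. Suppose that*

$$w_1=g-Hu-\lambda v\qquad\text{and}\qquad w_2=Hv-\lambda u$$

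*have norm at most $\lambda\ell/100$. If $\ell\le R$, then $\|\nabla f(\theta-u)\|\le\varepsilon/2$. If $\ell>R$, then $\min_{p\in V,\|p\|\le R}Q(p)\le-\lambda R^2/6$.*

**Proof** If $\ell\le R$, then $\|g-Hu\|\le1.01\lambda R$, and (6) gives the claim.

Let $\ell>R$. By (8), we may assume that $H\succeq-\frac\lambda3I$ on $V$. Put $p=-(u+v)$. Substituting $g=Hu+\lambda v+w_1$, and then $\lambda\langle u,v\rangle=\langle v,Hv\rangle-\langle w_2,v\rangle$, gives

$$Q(p)=-\tfrac12\langle u,Hu\rangle-\tfrac12\langle v,Hv\rangle-\lambda\|v\|^2+\langle w_1,p\rangle+\langle w_2,v\rangle.$$

Since $\langle u,Hv\rangle=\lambda\|u\|^2+\langle w_2,u\rangle$, this becomes

$$Q(p)=-\lambda\ell^2-\tfrac12\langle v-u,H(v-u)\rangle+\langle w_1,p\rangle+\langle w_2,v-u\rangle.$$

Now $\|p\|^2+\|v-u\|^2=2\ell^2$, so $Q(p)\le(-1+\frac13+\frac1{50})\lambda\ell^2$.

Take $t=R/(\sqrt2\,\ell)<1$. Then $\|tp\|\le R$, and

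$$Q(tp)=tQ(p)-\frac{t(1-t)}2\langle p,Hp\rangle\le-t\Big(\frac13-\frac1{50}\Big)\lambda\ell^2\le-\frac{\lambda R\ell}6\le-\frac{\lambda R^2}6.\qquad∎$$

**Proof of Theorem 1** Suppose Algorithm 3 succeeds in the current iteration. Put $K=K_\lambda(H)$ and $v=\lambda x$. In the notation of Lemma 9, we have $w_2=0$, $w_1=g-Kx$, and $\ell=\|K^{1/2}x\|$. Lemma 5(i) gives

$$\|K^{1/2}x-K^{-1/2}g\|\le\kappa^{-3}\|K^{-1/2}g\|.$$

In particular $\|K^{-1/2}g\|\le2\ell$. Since $\|K^{1/2}\|\le L+\lambda$,

$$\|g\|\le2(L+\lambda)\ell,\qquad\|w_1\|\le2\kappa^{-3}(L+\lambda)\ell\le\lambda\ell/200.\tag{9}$$

By Lemma 9, the iteration either terminates or accepts its step.

Given the past, each iteration succeeds with probability at least $1-\kappa^{-4}$. By (7), at most $192\Gamma+1$ iterations succeed. The expected number of iterations is therefore at most $(192\Gamma+1)/(1-\kappa^{-4})\le200(\Gamma+1)$. Line 3 certifies the output.

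An iteration runs Algorithm 3 once and uses $O(\nu^2)$ further gradient calls. By the choice of $\nu$, either $q^6\le\kappa^{\eta/5}$ or $q<4$. In both cases $\bar k=O_\eta(d\kappa^{\eta/3})$. Proposition 7 gives the stated costs.

*Gradient differences.* Replace each product $Hy$, for $y\ne0$, by

$$\frac{\|y\|}{h}\Big(\nabla f\big(\theta+hy/\|y\|\big)-g\Big),\qquad 0<h\le R.$$

The error is at most $L_Hh\|y\|/2$. Couple the exact and perturbed iterations at the same $\theta$ by using the same Gaussian vectors and the same uniform variables for the sampling decisions. Restrict to an event of probability at least $1-\kappa^{-4}$ on which all the Gaussian vectors lie in a fixed ball.

While the kept index sets agree, both computations perform the same bounded sequence of operations. Each operation is Lipschitz on the range involved, because $p_i\ge1/N$, $\|H\|\le L$, and every inverted matrix is at least $\lambda^2I$. Hence the probabilities $p_i$ differ by at most $C'h$, and the vectors $x,u$ differ by at most $C'h\|g\|$. Here $C'$ depends only on $N,L,L_H,\lambda,\nu$.

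Choose $h$ small in terms of these parameters. Then the index sets agree except with probability $\kappa^{-4}$. By the slack in (9), the perturbed $u,v$ still satisfy the hypothesis of Lemma 9. Using an orthonormal basis of $V$, the model $Q$ is always computed on the trust region with error at most $\lambda R^2/48$.

Thus an iteration terminates or accepts with probability at least $1-3\kappa^{-4}$, and every accepted step lowers $f$ by at least $\lambda R^2/16$. The count in (7) becomes $256\Gamma$, and the rest of the proof is unchanged. ∎

**Proof of Theorem 2** We first show that no step is rejected while a successful build is in use.

Let $H_0$ be the Hessian at the last build. At most $\sigma/\lambda$ steps have been taken since then, so $\|H-H_0\|\le\sigma/4$. Put $G=(H^2+\sigma^2I)^{1/2}$, and define $G_0$ likewise. The triangle inequality gives $\|Gy\|\le\|G_0y\|+\sigma\|y\|/4\le2\|G_0y\|$, and the same holds with $G$ and $G_0$ exchanged. The square root is operator monotone, so $G_0/2\preceq G\preceq2G_0$. Lemma 8 then yields

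$$\tfrac1{32}G^{-1}\preceq M\preceq12G^{-1}.\tag{10}$$

By (8), we may assume that $A=H+\lambda I\succeq\frac23\lambda I$ on $V$. Put

$$\tilde A=M^{1/2}AM^{1/2},\qquad\tilde V_j=M^{-1/2}V_j.$$

The spaces $\tilde V_j$ are the Krylov spaces of $\tilde A$ and $M^{1/2}g$. Since $-2G\preceq A\preceq2G$, we have $\|\tilde A\|\le24$.

Take $y\in V_{m+1}$ and $\tilde y=M^{-1/2}y$. Both $\tilde y$ and $\tilde A\tilde y$ lie in $\tilde V_{m+2}$, where the quadratic form of $\tilde A$ is nonnegative. The Cauchy–Schwarz inequality for this form gives $\|\tilde A\tilde y\|^4\le\langle y,Ay\rangle\cdot24\|\tilde A\tilde y\|^2$. Together with (10), this gives

$$\langle y,AG^{-1}Ay\rangle\le32\|\tilde A\tilde y\|^2\le768\langle y,Ay\rangle.$$

The matrices $A$ and $G$ commute, and $G^2\preceq2A^2+3\sigma^2I$. Hence $G\preceq2AG^{-1}A+3\sigma I$, and

$$\|\tilde y\|^2\le32\langle y,Gy\rangle\le C\langle y,Ay\rangle+96\sigma\|y\|^2\le C\frac\sigma\lambda\langle\tilde y,\tilde A\tilde y\rangle.$$

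The compression of $\tilde A$ to $\tilde V_{m+1}$ is therefore positive definite, with condition number $\gamma\le C\sigma/\lambda$. It agrees with $\tilde A$ on $\tilde V_m$. So $M^{-1/2}u$ is the $m$-th conjugate gradient iterate for the compression, and its residual is $M^{1/2}(g-Au)$. The standard conjugate gradient bound gives

$$\|g-Au\|\le2\sqrt{\gamma\operatorname{cond}(M)}\;e^{-m/\sqrt\gamma}\|g\|\le\frac{\lambda\|g\|}{L+2\lambda}.$$

The second inequality uses $\operatorname{cond}(M)\le96(1+L/\sigma)$ and the choice of $m$. Since $\|g\|\le\|g-Au\|+(L+\lambda)\|u\|$, it follows that $\|g-Au\|\le\lambda\|u\|$.

If $\|u\|\le R$, then (6) gives $\|\nabla f(\theta-u)\|\le\frac{17}8\lambda R<\varepsilon$, and the algorithm terminates. Otherwise let $t=R/\|u\|$. Since $\langle g,u\rangle=\langle u,Au\rangle\ge0$,

$$Q(-tu)=-(t-t^2/2)\langle u,Au\rangle-\lambda R^2/2\le-\lambda R^2/2,$$

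so the step is not rejected.

Each successful build thus leads to termination or to $\lceil\sigma/\lambda\rceil$ accepted steps. By (7), the expected number of builds is $O(1+\Gamma\lambda/\sigma)$. There is at most one rejection per build, so the expected number of iterations is $O(1+\Gamma)$. An iteration takes $O(m\nu^2)$ gradient calls. By Proposition 7, a build takes $\tilde O(1)$ calls and, in conditional expectation, $\tilde O(\bar d^{\,2})$ entries. ∎

**Proof of Corollary 3** Since $\varsigma^2/(\varsigma^2+\sigma^2)\le\min\{1,\varsigma/\sigma\}$, we have $\bar d\le1+\min\{N,r+T/\sigma\}$. With $\sigma=\omega^2\lambda$, the definition of $\omega$ gives $\bar d^{\,2}/N=O(\omega^3)$. Theorem 2 then bounds the cost by $\tilde O\big((1+\Gamma)\omega+\omega^3(1+\Gamma/\omega^2)\big)$. ∎

## Appendix E. Proof of local linear convergence

**Proof of Theorem 4** Let $H=\nabla^2f(\theta_0)$ and $\sigma=\max\{\mu,\rho L/k\}$. By A3, $d_\sigma(H)\le r+\rho L/\sigma\le2k$. Perform one build at level $\sigma$. Proposition 7 gives its cost and its probability of success.

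Suppose it succeeds. Since $H\succeq\mu I$, Lemma 8 places the spectrum of $MH$ in $[\mu/(32\sigma),6]$. Chebyshev approximation provides a polynomial $P$ of degree $O(\sqrt{\sigma/\mu})$ with $|1-tP(t)|\le1/8$ on this interval. Then $B=P(MH)M$ is a $\frac18$-inverse of $H$, and a product with $B$ has the stated cost.

Put $\varrho=\sqrt{L/\mu}\,\|\theta_0-\theta_*\|$. On the closed ball of radius $\varrho$ about $\theta_*$, we have $\|\nabla^2f-H\|\le2L_H\varrho\le\mu/4$. If $\theta_n$ lies in this ball, then $\nabla f(\theta_n)=\bar H(\theta_n-\theta_*)$ for an averaged Hessian $\bar H$ with $\|H^{-1/2}\bar HH^{-1/2}-I\|\le\frac14$. Therefore

$$\|H^{1/2}(\theta_{n+1}-\theta_*)\|\le\Big(\frac18+\frac98\cdot\frac14\Big)\|H^{1/2}(\theta_n-\theta_*)\|\le\frac12\|H^{1/2}(\theta_n-\theta_*)\|.$$

Since $\mu I\preceq H\preceq LI$, induction shows that every iterate stays in the ball and that $\|\theta_n-\theta_*\|\le2^{-n}\varrho$. ∎
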